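# A Calculus for Calendar Algebra: The Operations Defined by Calendar Expressions with Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Calendar Algebra has been proposed as a language that does for time granularities what SQL does for databases. Its expressiveness has so far been measured by the granularities that closed expressions denote. A query language, however, is measured by the *operations* it defines, that is, by what one expression can do uniformly for all values of its operands.

This paper determines these operations for the periodic algebra of Bettini, Mascetti and Wang. Operands are periodic sets of bottom granules, supplied with a common period, and results are compared by the instants they cover. In this setting the algebra is exactly as expressive as a first-order calculus in which every variable carries a unit of time. The altering-tick operation, designed for leap days, contributes precisely the ability to read an operand at another speed. Equivalence of expressions is undecidable with this operation and decidable without it.

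We then allow relabeling, normally a final formatting step, inside expressions. With answers read in a window one period long, the algebra then computes exactly the queries of uniform TC⁰, that is, of first-order logic with counting and arithmetic. Without relabeling it cannot select every other business day.

## 1. Introduction

Rules about dates usually outlive the calendars to which they are applied. A university holds its finals on the last Monday of each semester, wherever the semesters fall. A bank runs a procedure every other business day, whatever the list of holidays. Such a rule is an operation on granularities, and one would like to write it once, with variables for the granularities that may change.

Calendar Algebra (Ning, Wang, & Jajodia, 2002) is a natural language for this purpose. Bettini, Mascetti, and Wang (2007) showed how to convert its expressions into periodic sets. They also envisaged libraries of user-defined granularities, and compared the role of the algebra with that of SQL. The comparison suggests three questions that do not appear to have been raised: a) which operations can be written in the algebra, b) whether anything is lost by confining relabeling to the end of a computation, and c) whether one can decide that two rules agree.

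Consider a). For relational algebra the answer is Codd's (1972) equivalence with a first-order calculus. The known expressiveness results for Calendar Algebra concern closed expressions. For each periodic list of holidays they provide some expression for "every other business day", but they do not say whether one expression works for all lists. We give a calculus that answers such questions.

Consider b). Relabeling renumbers the granules consecutively and changes none of them. We show that it nevertheless raises the algebra to the full power of first-order logic with counting and arithmetic.

As for c), Bettini et al. (2007) observed that two altering-tick operations may cancel, so that their conversion returns a needlessly long period. One might hope for a complete system of laws that detects all such simplifications. We show that no effective system of this kind exists for expressions with variables.

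All our results take periodic sets of instants, together with a common period, as operands, and describe the set of instants covered by the result. The technical contribution lies in getting around three limitations of the operations. Altering-tick moves granule boundaries but does not carry other data along. No operation splits a granule of unbounded length into all its instants, so temporal connectives cannot be translated one at a time. Finally, no operation forms tuples or compares cardinalities.

Section 2 fixes the definitions. Section 3 presents the calculus and its equivalence with the algebra, and Section 4 treats relabeling. Section 5 gives applications, Section 6 discusses related work, and Section 7 concludes. The proofs are in Appendix A.

## 2. Time Granularities and Calendar Algebra

### 2.1 Time Granularities

Instants are integers, numbered so that the bottom granularity is $\bot(i)=\{i-1\}$.

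**Definition 1.** A *granularity* $G$ consists of a label set $\mathcal L_G\subseteq\mathbb Z$ and, for each label $i$, a finite non-empty set $G(i)$ of instants, such that $G(i)$ precedes $G(j)$ whenever $i<j$. It is *full* if $\mathcal L_G=\mathbb Z$. It is *periodic*, with period pair $(P,N)$ of positive integers, if $\mathcal L_G+N=\mathcal L_G$ and $G(i+N)=G(i)+P$.

The label set may be empty. The *rate* of a non-empty periodic granularity is $P/N=\lim_{i\to\infty}\min G(i)/i$. We write $\mathrm{cov}(G)$ for the union of the granules.

We say that $G$ is a *label-aligned subgranularity* of $H$ if it is a restriction of $H$ to some of its labels. A set of instants is identified with the label-aligned subgranularity of $\bot$ that covers it.

### 2.2 The Operations

We use the operations of Bettini et al. (2007). As in that paper, preconditions are conditions on the values of the operands.

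- $\mathrm{Group}_m(G)$, for full $G$, has as granule $i$ the union of the $G(j)$ with $(i-1)m<j\le im$.
- $\mathrm{Shift}_m(G)$, for full $G$, has granule $i$ equal to $G(i-m)$.
- $\mathrm{Alter}^m_{l,k}(G_2,G_1)$, with $1\le l\le m$, requires full operands such that $G_2$ partitions $G_1$. Let $G_2(f(i))$ be the last granule of $G_2$ in $G_1(i)$, and put
$$f'(i)=f(i)+k\left(\left\lfloor \tfrac{i-l}{m}\right\rfloor+1\right).$$
Granule $i$ of the result is the union of the $G_2(j)$ with $f'(i-1)<j\le f'(i)$. Every granule of $G_1$ must contain at least $2-k$ granules of $G_2$. (Requiring only $1-k$ changes nothing below.)
- $\mathrm{Combine}(G_1,G_2)$ has as granule $i$ the union of the granules of $G_2$ contained in $G_1(i)$, if there are any.
- $\text{Anchored-group}(G_1,G_2)$ requires $G_2$ to be a label-aligned subgranularity of a full $G_1$. For consecutive labels $i<i'$ of $G_2$, its granule $i$ is $G_1(i)\cup\dots\cup G_1(i'-1)$.
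- $\text{Select-down}^l_k(G_1,G_2)$ keeps, among the granules of $G_1$ contained in each granule of $G_2$, up to $l$ consecutive ones starting from the $k$-th. A negative $k$ counts from the end. $\text{Select-by-intersect}^l_k$ uses intersection in place of containment. $\text{Select-up}(G_1,G_2)$ keeps the granules of $G_1$ that contain a granule of $G_2$.
- Union, intersection and difference require their operands to be label-aligned subgranularities of some common granularity.

These operations preserve periodicity. We omit Subset, which Bettini et al. allow only as a last step that adds constant bounds.

### 2.3 Expressions with Variables

**Definition 2.** An *input* of length $n\ge1$ consists of $X_0=n\mathbb Z$ and sets $X_1,\dots,X_p\subseteq\mathbb Z$ with $X_j+n=X_j$. An *expression* is built from $\bot,X_0,\dots,X_p$ by the operations above, with constant parameters. It is *total* if all its preconditions hold on every input. A total expression *defines* the operation that maps each input to the set of instants covered by its value.

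An input is thus a periodical representation: a period length, and a word of length $n$ over $\{0,1\}^p$. Up to its labels, any periodic granularity can be supplied in this way, as the set of its covered instants and the set of first instants of its granules.

A set depending on the input is *constructible* if it is the value of a total expression, as a subgranularity of $\bot$. The *blocks* of a non-empty periodic set $A$ are the intervals $[a,a')$ between consecutive elements of $A$. A finite coloring of the blocks is constructible if, for each color, the first instants of the blocks of that color form a constructible set.

## 3. From Calendar Algebra to a Calculus and Back

### 3.1 The Calendar Calculus

**Definition 3.** In the *calendar calculus* each variable $x$ ranges over $\mathbb Z$ and has a fixed positive rational *unit* $u(x)$. Formulas are built by Boolean connectives and quantifiers from the atoms
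$$u(x)\,x\le u(y)\,y+c,\qquad x\equiv r \pmod m,\qquad X_j(x),$$
where $c$ is a rational constant and $r,m$ are integer constants. A formula $\varphi(t)$ with $u(t)=1$ defines the operation that maps an input to $\{t:\varphi(t)\}$.

Intuitively, $x$ counts granules of length $u(x)$. Comparisons must respect units, whereas an operand may be applied to a variable of any unit. When all units are 1, the calculus is FO[<,MOD], first-order logic with order and congruence predicates.

**Example 1.** With $u(t)=1$ and $u(y)=\frac12$, the formula $\exists y\,(\frac12y=t\wedge X_1(y))$ defines $\{t:2t\in X_1\}$, which is $X_1$ played at double speed. The comparison $t<y$ is not an atom, since it ignores the units.

**Theorem 1.** *An operation on inputs is defined by a total expression if and only if it is defined by a formula of the calendar calculus. It is defined by a total expression without altering-tick if and only if it is defined in* FO[<,MOD]. *All the translations are effective.*

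The rest of this section presents the four steps of the proof.

### 3.2 A Normal Form

Given a formula $\varphi$, choose a positive integer $\Lambda$ such that, for each of its variables $x$, the number $m_x=\Lambda/u(x)$ is an integer divisible by all moduli in $\varphi$. The *sample word* of an input is indexed by $\mathbb Z$. Its letter at $z$ lists the truth values of $X_j(m_xz+r)$, for all atoms $X_j(x)$ of $\varphi$ and all $0\le r<m_x$. This word has period $n$.

**Proposition 1.** *Let $\varphi$ have free variables $x_1,\dots,x_s$. For each tuple $\mathbf r$ of residues $0\le r_i<m_{x_i}$ there is an* FO[<] *formula $\varphi_{\mathbf r}$ such that, on every input, $\varphi(m_{x_1}z_1+r_1,\dots,m_{x_s}z_s+r_s)$ holds exactly when the sample word satisfies $\varphi_{\mathbf r}(z_1,\dots,z_s)$.*

### 3.3 From Expressions to Formulas

A label is represented by a variable whose unit is the rate of its granularity.

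**Proposition 2.** *For every expression $E$ there are finitely many formulas $\rho_\alpha(i,t)$, with $u(i)=\alpha$ and $u(t)=1$, such that the following holds whenever $E$ is defined and has value $G$. If $G$ is non-empty, its rate is one of the indices $\alpha$, and that $\rho_\alpha$ defines the relation $t\in G(i)$. All other formulas of the family define the empty relation.*

The difficult case is altering-tick, whose definition adds two unbounded quantities. The calculus has no addition. We show that one summand always stays within a constant of a linear function of the other, where the constant does not depend on the input.

### 3.4 From Formulas to Expressions

**Proposition 3.** *Let $a,b\ge1$ and $r,s$ be integer constants. There is an expression in $\bot$ and $Y$ that is defined for every periodic set $Y$ and has as its value the set $\{bz+s: az+r\in Y\}$.*

The idea is to store each bit of $Y$ in the position of a granule boundary.

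**Example 2.** Let $a=8$, $b=9$, $r=s=0$ and $Y=16\mathbb Z$. Cut each block of $8\mathbb Z$ after four instants if it starts in $Y$, and after three otherwise. The granules start at $0,4,8,11,16,20,\dots$ Adding a tick to every second granule gives $0,4,9,12,18,22,\dots$ The multiples of 9 followed by a cut at distance four form the required set $18\mathbb Z$.

**Proposition 4.** *Let $m$ be a constant, let the blocks of $m\mathbb Z$ have a constructible coloring, and let $D\subseteq m\mathbb Z$ be constructible and never empty. Regard each block of $D$ as a finite word of colors. For any* FO[<] *formulas $\psi_0(z),\dots,\psi_{m-1}(z)$, there is a total expression that covers $mz+r$, for $0\le r<m$, exactly when $\psi_r$ holds at the position $[mz,mz+m)$ of its word. The construction introduces no altering-tick.*

## 4. Relabeling

For $i\in\mathcal L_G$, the operation $\mathrm{Relabel}_i^j(G)$ numbers the granules of $G$ consecutively, giving label $j$ to $G(i)$. Bettini et al. (2007) apply it only to granularities that will not be used as operands. An *extended expression* may use it anywhere. In this section, "constructible" refers to extended expressions.

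A *query* $Q$ assigns a subset of $[0,n)$ to every input of length $n$. A total expression with value $G$ *computes* $Q$ if, on every input,
$$Q=\{x\in[0,n): n+x\in \mathrm{cov}(G)\}.$$
The answer is thus read in the window $[n,2n)$, and nothing is required elsewhere. A query is in uniform TC⁰ if the language of input words with one marked position $x\in Q$ is in DLOGTIME-uniform TC⁰.

**Theorem 2.** *A query is computed by a total extended expression if and only if it is in uniform* TC⁰.

Two propositions provide the tools. For a set $T$, let $c_T(t)=|T\cap[0,t)|$ if $t\ge0$, and $c_T(t)=-|T\cap[t,0)|$ otherwise. The map
$$e_T(t)=t+c_T(t)$$
inserts a leap day after each element of $T$.

**Proposition 5.** *If $T$ and $Y$ are constructible, so are $e_T(Y)$ and $e_T^{-1}(Y)$.*

**Example 3.** Let $T=n\mathbb Z-1$. Then $e_T(nz)=nz+z$, so $n\mathbb Z\cap e_T^{-1}(X_1)=nX_1$. One leap day per period slows the operand down by the factor $n$, as a stroboscope would.

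This allows an instant to stand for a tuple of positions. A *weight* is a number $L=cn^j$, with integer constants $c\ge2$ and $j\ge0$. Let $\delta_L(t)=\lfloor t/L\rfloor \bmod n$.

**Proposition 6.** *For weights $L$ and $L'$, the following sets are constructible:*

1. *$L\mathbb Z$, and $Y+[0,L)$ for each constructible $Y\subseteq L\mathbb Z$;*
2. *$O_L=\{t:\lfloor t/L\rfloor\text{ is odd}\}$ and $\{t:\delta_L(t)\in X_j\}$;*
3. *$\{t:\delta_L(t)+\delta_{L'}(t)\ge n\}$, provided that $nL'$ always divides $L$.*

## 5. Applications

### 5.1 Rules That Cannot Be Written

Let $X_1$ be the set of business days.

**Corollary 1.** *The query that selects the second, fourth, sixth, … elements of $X_1\cap[0,n)$ is computed by a total extended expression, but by no total expression without relabeling.*

Hence relabeling cannot be simulated by the other operations, even if the labels of the final result are ignored.

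### 5.2 Equivalence of Rules

Two total expressions are *equivalent* if they define the same operation. The number $p$ of operands is part of the problem instance.

**Corollary 2.** *For total expressions without relabeling, equivalence is undecidable, and no recursively enumerable proof system for it is both sound and complete. If altering-tick is also excluded, equivalence is decidable.*

## 6. Related Work

The closest results concern closed expressions. Bettini, Jajodia, and Wang (2000) and Ning et al. (2002) study which granularities Calendar Algebra denotes, and Bettini and De Sibi (2000) do so for earlier symbolic formalisms. Bettini et al. (2007) convert expressions into periodic sets, and Puppis (2006) converts them into automata. The upper bound in Theorem 2 is a parallel version of the former conversion. Combi, Franceschet, and Peron (2004) describe sets of granularities in temporal logic. To our knowledge, none of these works characterizes the operations defined by expressions with variables.

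Theorem 1 follows the tradition of Codd (1972) and Kamp (1968), and its proof uses Kamp's theorem. Hunter, Ouaknine, and Worrell (2013) prove a completeness theorem for metric temporal logic, where time is translated by rational constants. Here it is multiplied by them. The selecting operations resemble those of the text region algebras studied by Consens and Milo (1998).

The wires in the proof of Proposition 4 are a two-way form of the reset cascades of Krohn and Rhodes (1965). Cascades and temporal logic have been related to bit-vector programs by Bergeron and Hamel (2001) and Serre (2004). Those programs can propagate a value along a whole interval in one step, which is the primitive missing from Calendar Algebra. Laying out all assignments of a formula along one long vector is an idea from vector machines (Pratt & Stockmeyer, 1976). The undecidability caused by a doubling function in monadic logic goes back to Robinson (1958).

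## 7. Conclusion and Future Work

We have characterized the operations of Calendar Algebra on periodic sets supplied with their period, comparing results by the instants they cover. Without altering-tick they are those of FO[<,MOD], and with it they are those of the calendar calculus. With relabeling as well, the queries read in the window $[n,2n)$ are those of uniform TC⁰.

We have not determined which divisions of the covered instants into granules can be obtained, or what remains definable when the period $X_0$ is not supplied. It would also be interesting to know which TC⁰ queries can have their answer repeated with period $n$ along the whole time line.

## Appendix A. Proofs

### A.1 Results Used

**Composition** (see Rosenstein, 1982). Over a finite alphabet there are finitely many FO[<] types of quantifier rank $q$ of words with a given number of marked positions, and each type is definable. The type of a finite or $\mathbb Z$-indexed concatenation is determined by the types of its factors. For the concatenations used below, this dependence is effective.

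**Kamp (1968).** On finite words, each FO[<] formula with one free variable is effectively equivalent to a formula built from letter tests, Boolean connectives, and strict Since and Until.

**Barrington, Immerman, and Straubing (1990).** DLOGTIME-uniform TC⁰ consists of the languages definable in first-order logic with order and the majority-of-pairs quantifier, "for more than $n^2/2$ pairs $(x,y)$". We also use the standard closure of this class under composition and under counting over polynomial ranges.

### A.2 Proof of Proposition 1

Write each variable as $x=m_xz_x+r_x$. Replace a quantifier over $x$ by a quantifier over $z_x$ and a finite disjunction or conjunction over $r_x$.

Congruences become constants, and atoms $X_j(x)$ become letter tests. Since $u(x)x=\Lambda z_x+u(x)r_x$, a comparison becomes $z_x\le z_y+c'$ for an integer constant $c'$. This is expressible from the order of $\mathbb Z$. ∎

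### A.3 Proof of Proposition 2

**Lemma 1.** *For every formula $\tau(i,j)$ there is a computable constant $C$ with the following property. On every input where $\tau$ defines a strictly increasing function $f:\mathbb Z\to\mathbb Z$, we have $|u(j)f(i)-u(i)\,i|\le C$ for all $i$.*

*Proof.* Apply Proposition 1, and let $q$ bound the ranks of the resulting formulas. Put $m=m_i$ and $m'=m_j$. For an integer $a$, write $z(a)=\lfloor a/m\rfloor$ and $z'(a)=\lfloor f(a)/m'\rfloor$. Let $K$ be $m$ times the number of rank-$q$ types with one marked position.

For any $c$, at most $K$ integers $a$ satisfy $z(a)<c\le z'(a)$. Otherwise two of them, $a$ and $a^*$, are congruent modulo $m$ and give the same type to the part of the sample word before $c$, when $z(a)$ or $z(a^*)$ is marked. By composition, $\tau(a,f(a))$ then implies $\tau(a^*,f(a))$, contradicting injectivity. Symmetrically, at most $K$ integers satisfy $z'(a)<c\le z(a)$.

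Suppose $z'(a)-z(a)=d>0$, and take $c=z'(a)$. By monotonicity, the $d$ integers $a,a+m,\dots,a+(d-1)m$ all satisfy the first condition, so $d\le K$. If $z(a)-z'(a)=d>0$, take $c=z'(a)+1$ and use $a,a-m,\dots,a-(d-1)m$ with the second condition. Thus $|z'(a)-z(a)|\le K$, and $C=(K+1)\Lambda$ suffices. ∎

We prove the proposition by induction on the expression. For $\bot$ use $i=t+1$, and for $X_j$ use $i=t+1\wedge X_j(t)$.

**Set operations.** Two non-empty periodic label-aligned subgranularities of one granularity have the same rate. Indeed, each label of one has labels of the other within bounded distance on both sides, and granules are ordered as their labels are. We can therefore combine the formulas of equal index by $\vee$, $\wedge$ or $\wedge\neg$, treating a missing formula as false.

For the remaining operations, the result is empty if an operand is empty. Otherwise we distinguish the finitely many possible rates of the operands by the sentences $\exists i\exists t\,\rho_\alpha(i,t)$. We guard each case by these sentences, and take the disjunction of the cases that give the same resulting rate. So assume that the rates are fixed.

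**Grouping and selecting.** For $\mathrm{Group}_m$ on an operand of rate $\alpha$, the new label has unit $m\alpha$. The condition $(i-1)m<j\le im$, multiplied by $\alpha$, respects units. Shift is immediate. Anchored-group compares labels of two granularities of equal rate.

Combine and the selections use only containment and intersection of granules, the order among the labels of one operand, and counting up to a constant. All of these are first-order in the given formulas. The result has the rate of the first operand.

**Altering-tick.** Let $G_1,G_2$ have rates $\alpha_1,\alpha_2$. The result has rate $\alpha'=\alpha_1+k\alpha_2/m$. This is positive when the operation is defined, so other cases are discarded.

The function $f$ of Section 2.2 is strictly increasing. It is defined by a formula $\tau(i,j)$, with units $\alpha_1$ and $\alpha_2$, saying that $G_1(i)$ and $G_2(j)$ have the same last instant. By Lemma 1, $\alpha_2f(i)-\alpha_1i$ is bounded independently of the input. It also lies in the discrete group generated by $\alpha_1$ and $\alpha_2$, so it belongs to a fixed finite set $\Delta$. For $\delta\in\Delta$ put
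$$\theta_\delta(i)\;:=\;\exists j\,\bigl(\tau(i,j)\wedge\alpha_2j=\alpha_1i+\delta\bigr).$$

Multiplying all units and all comparison constants of a formula by one positive rational does not change its meaning. Using the factor $\alpha'/\alpha_1$, we obtain a formula $\theta'_\delta(i)$ that defines the same set of integers and has $u(i)=\alpha'$. The relation $j=f'(i)$ is now defined by
$$\bigvee_{\delta\in\Delta}\ \bigvee_{0\le r<m}\Bigl(\theta'_\delta(i)\ \wedge\ i\equiv r \!\!\pmod m\ \wedge\ \alpha_2j=\alpha'i+\delta+\gamma_r\Bigr),$$
where $\gamma_r=\alpha_2k(\lfloor (r-l)/m\rfloor+1-r/m)$. Finally, $t$ lies in granule $i$ of the result exactly when $t\in G_2(j)$ for some $j$ with $f'(i-1)<j\le f'(i)$. This condition respects units. ∎

### A.4 Elementary Constructions

Constructible sets are closed under Boolean operations. For $0\le r<m$ we have $r+m\mathbb Z=\text{Select-down}^1_{r+1}(\bot,\mathrm{Group}_m(\bot))$. We abbreviate
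$$\mathrm{first}(G)=\text{Select-down}_1^1(\bot,G),\qquad \mathrm{Bl}(A)=\text{Anchored-group}(\bot,A),$$
$$\mathrm{Bl}(A\mid R)=\text{Select-up}(\mathrm{Bl}(A),R).$$
The last granularity consists of the blocks of $A$ that meet $R$.

Translations by constants are available. If $C$ is either residue class modulo 2, then
$$(S\cap C)+1=\text{Select-down}_2^1(\bot,\mathrm{Bl}(C\mid S\cap C)),\qquad (S\setminus C)-1=\mathrm{first}(\mathrm{Bl}(C\mid S\setminus C)).$$

For $R\subseteq A$, the predecessors in $A$ of the elements of $R$ form the set $\mathrm{first}(\mathrm{Bl}(A\mid R-1))$. Their successors form the set $\text{Select-down}^1_1(A-1,\mathrm{Bl}(A\mid R))+1$. Thus a block can read the colors of its neighbors. If $D\subseteq A$, the first and last $A$-blocks of each $D$-block can be recognized, and $\mathrm{first}(\mathrm{Bl}(D\mid\cdot))$ passes their colors to that $D$-block.

Finally, let $A=A_0\cup A_1$ be a partition, and let every granule of $G_0$ and $G_1$ lie within a block of $A$. The *switch*
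$$\mathrm{Combine}(\mathrm{Bl}(A\mid A_0),G_0)\ \cup\ \mathrm{Combine}(\mathrm{Bl}(A\mid A_1),G_1)$$
covers the same instants as $G_e$ on each block starting in $A_e$. The union is legal: the two label sets are disjoint, and each granule lies within the block of $A$ that has the same label. So the union is itself a granularity, and both operands are label-aligned subgranularities of it.

None of these constructions uses altering-tick.

### A.5 Proof of Proposition 3

By translation we may assume $r=s=0$. Since
$$\{bz:az\in Y\}=\bigcup_{0\le h<8}\bigl(bh+\{8bz:8az\in Y-ah\}\bigr),$$
we may also assume $a,b\ge8$.

The operation $\mathrm{Alter}^2_{2,k}(\bot,\cdot)$ moves the first instants of granules $2z+1$ and $2z+2$ by $kz$. For $g\in\{3,4\}$, let $K_g=\mathrm{Alter}^2_{2,a-2g}(\bot,\mathrm{Group}_g(\bot))$. Then
$$K_g(2z+1)=[az,az+g),\qquad K_g(2z+2)=[az+g,az+a).$$
Put
$$G=\text{Select-down}_1^2\bigl(K_4,\mathrm{Bl}(a\mathbb Z\mid a\mathbb Z\cap Y)\bigr)\ \cup\ \text{Select-down}_1^2\bigl(K_3,\mathrm{Bl}(a\mathbb Z\mid a\mathbb Z\setminus Y)\bigr).$$
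Exactly one operand supplies the labels $2z+1$ and $2z+2$, and these two granules partition $[az,az+a)$. Hence the union is legal, $G$ is full, and $\bot$ partitions $G$.

Apply $\mathrm{Alter}^2_{2,\pm1}(\bot,\cdot)$ to $G$ a total of $|b-a|$ times, with the sign of $b-a$. All granules keep at least three instants, so every step is legal. The granules of the result $G'$ start at the instants $bz$, and at $bz+4$ or $bz+3$ according as $az\in Y$ or not. The required set is $b\mathbb Z\cap(\mathrm{first}(G')-4)$. ∎

### A.6 Proof of Proposition 4

Consider wires $1,\dots,d$, each directed either rightward or leftward. A *cell* receives a bit $v_j$ on each wire from the upstream side, and emits a bit on the downstream side. Its *behavior* specifies, for each $j$ and each $(v_1,\dots,v_{j-1})$, one of three actions on wire $j$: pass $v_j$ on, emit 0, or emit 1. There are finitely many behaviors.

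Connect finitely many cells in a row, and feed a vector $w$ into the row. By induction on $j$, the bits received by all cells on wires $1,\dots,j$ are determined by $w_1,\dots,w_j$. Once $w_1,\dots,w_{j-1}$ are fixed, every cell has a fixed action on wire $j$, so the row either passes $w_j$ or emits a constant. A row therefore has a behavior too.

**Lemma 2.** *Let $D\subseteq A$ be constructible and never empty, and let the blocks of $A$ be constructibly colored by behaviors. For each $v\in\{0,1\}^d$, let $G_v$ be a total expression whose granules each lie within a block of $A$. Then:*

1. *the coloring of the $D$-blocks by their behaviors as rows is constructible;*
2. *for each $w\in\{0,1\}^d$ there is a total expression $H_w$ whose granules each lie within a block of $D$, and which covers, on every $A$-block $I$, the same instants as $G_v$. Here $v$ is the vector that $I$ receives when its $D$-block is fed $w$.*

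*Proof.* We use induction on $d$. For $d=0$ there is only one behavior, and we take $H=G$.

Let $d>0$. Call a block *active* if its action on wire 1 is not to pass. Let $R$ be the set of first instants of the active $A$-blocks. Let $B$ consist of $D$, of $R$, and of the successors in $A$ of the elements of $R$. Each $B$-block is either one active $A$-block or a run of passing ones. This has two consequences:

- (i) all cells of a $B$-block receive the same bit on wire 1 as the block itself;
- (ii) of two adjacent $B$-blocks in one $D$-block, at least one is active.

*From $A$ to $B$.* For $e\in\{0,1\}$, substitute $v_1=e$ in all behaviors. Apply the induction hypothesis to $B\subseteq A$, the wires $2,\dots,d$, and the expressions $G_{(e,v')}$. This gives a behavior $\beta_e(J)$ for each $B$-block $J$, and expressions $H'_{(e,w')}$. By (i), they describe $J$ correctly whenever it receives $e$ on wire 1.

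*From $B$ to $D$.* Fix $w_1$. The bit $e(J)$ that $J$ receives on wire 1 is the one emitted by the nearest active block upstream in the same $D$-block, or $w_1$ if there is none. By (ii), it suffices to inspect two neighbors. Hence $J\mapsto e(J)$ is a constructible coloring.

Color $J$ by $\beta_{e(J)}(J)$. For each $w'$, use a switch to obtain an expression that covers on each $J$ the same instants as $H'_{(e(J),w')}$. Apply the induction hypothesis to these data and to $D\subseteq B$. It yields the expressions $H_{(w_1,w')}$, and the actions of the $D$-blocks on wires $2,\dots,d$ given $w_1$.

By (ii) again, the action of a $D$-block on wire 1 can be read from its last two $B$-blocks in the direction of that wire, or from its only $B$-block. ∎

To prove the proposition, convert the $\psi_r$ into temporal formulas by Kamp's theorem. Introduce one wire for each Since or Until subformula, numbering inner subformulas first. Since wires run rightward and Until wires run leftward.

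On the wire for "$\chi$ Since $\eta$" or "$\chi$ Until $\eta$", a position emits 1 if $\eta$ holds there, emits 0 if neither $\chi$ nor $\eta$ holds, and passes otherwise. Feed every word the zero vector. By induction on subformulas, the bit that a position receives on a wire is the truth value there of the corresponding subformula. The truth values of $\chi$ and $\eta$ are Boolean functions of the color and of the bits received on earlier wires. So each color determines a behavior.

Likewise, the truth value of $\psi_r$ is a Boolean function of the color and the received vector $v$. Let $G_v$ be the set of all $mz+r$ for which this function is true at $v$ and the color of $[mz,mz+m)$. It is a finite union of translates of color classes, so it is constructible. Lemma 2 with $A=m\mathbb Z$ gives the required expression $H_{(0,\dots,0)}$. ∎

### A.7 Proof of Theorem 1

By Proposition 2, the set covered by a total expression is defined by $\bigvee_\alpha\exists i\,\rho_\alpha(i,t)$.

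Conversely, let $\varphi(t)$ be a formula. Proposition 1 gives $m=m_t$ and formulas $\varphi_r(z)$ on the sample word. That word is a $\mathbb Z$-indexed repetition of its factor on $[0,n)$. By composition, $\varphi_r(z)$ is equivalent to a formula $\psi_r(z)$ evaluated in the copy of the factor that contains $z$.

By Proposition 3, the sets $\{mz:m_xz+r\in X_j\}$ are constructible. So the coloring of $[mz,mz+m)$ by the sample letter at $z$ is constructible, and so is $D=mX_0=mn\mathbb Z$. Proposition 4 now gives the expression.

For an expression without altering-tick, the proof of Proposition 2 never rescales a formula, so the $X_j$ are applied only to variables of unit 1. The sample letter at $z$ then depends only on the input on $[mz,mz+m)$. Representing $z$ by the instant $mz$ turns the formulas $\varphi_r$ into an FO[<,MOD] definition.

Conversely, if all units are 1, the sample letters are obtained by translations and Boolean operations alone. The sample word has period $\mathrm{lcm}(m,n)/m$, so we may take $D=m\mathbb Z\cap X_0$. No altering-tick is then needed. ∎

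### A.8 Proof of Proposition 5

Let $B$ be a periodic set containing 0. Then $\mathrm{Bl}(B)$ has a granule with label 1 starting at 0, and
$$\sigma_k(B):=\mathrm{first}\bigl(\mathrm{Alter}^1_{1,k}(\bot,\mathrm{Relabel}_1^1(\mathrm{Bl}(B)))\bigr)=\{b+k\,c_B(b):b\in B\},$$
provided that consecutive elements of $B$ differ by at least $2-k$.

Write $e=e_T$ and $\overline Y=\mathbb Z\setminus Y$. By Proposition 3, the set
$$B=12\mathbb Z\ \cup\ (12\overline Y+2)\ \cup\ (12Y+4)\ \cup\ (12T+\{6,8,10\})$$
is constructible. Since $c_B(12t)=2t+3c_T(t)$, the set $B'=\sigma_{12}(B)$ is
$$B'=36e(\mathbb Z)\ \cup\ (36e(\overline Y)+14)\ \cup\ (36e(Y)+16)\ \cup\ (36e(T)+\{30,44,58\}).\tag{1}$$
The six offsets are distinct modulo 36. Hence $e(Y)=\{z:36z+16\in B'\}$, which is constructible.

Now let $V=e^{-1}(Y)$, and consider the sets $B$ and $B'$ formed with $V$ in place of $Y$. The sets $e(\mathbb Z)$, $e(T)$, $e(V)=e(\mathbb Z)\cap Y$ and $e(\overline V)=e(\mathbb Z)\setminus Y$ are constructible. By (1), so is $B'$. It contains 0, and its consecutive elements differ by at least 14. Therefore $\sigma_{-12}(B')$ is legal and equals $B$. Finally, $V=\{t:12t+4\in B\}$. ∎

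### A.9 Proof of Proposition 6

**Part 1.** We first show that $L\mathbb Z$ and all $LX_j$ are constructible, by induction on the exponent of $n$ in $L$. For constant $L$ this is Proposition 3. Otherwise $L\mathbb Z=(L/n)X_0$ is constructible by induction. With $T=L\mathbb Z-1$ we have $e_T(Lz)=Lz+z$. Since $n$ divides $L$, it follows that $LX_j=L\mathbb Z\cap e_T^{-1}(X_j)$.

Let $Y\subseteq L\mathbb Z$ be constructible. The set $Y+L$ consists of its successors in $L\mathbb Z$, so $T=Y\cup(Y+L-1)$ is constructible. As $L\ge2$, the count $c_T(t)$ is odd exactly when $t\in Y+[1,L)$. Writing $\triangle$ for symmetric difference, we obtain
$$Y+[0,L)=Y\cup\bigl(e_T^{-1}(2\mathbb Z)\,\triangle\,2\mathbb Z\bigr).$$

**Part 2.** The two sets are $(L\mathbb Z\setminus2L\mathbb Z)+[0,L)$ and $LX_j+[0,L)$.

**Part 3.** The set $L\mathbb Z-L'$ consists of the predecessors in $L'\mathbb Z$ of the elements of $L\mathbb Z$. So $T=(L\mathbb Z-L')+[0,L')$ is constructible.

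For $t\in L'\mathbb Z$, put $a=t/L'$ and $b=\lfloor t/L\rfloor$. Then $c_T(t)=L'b$, and hence
$$\left\lfloor\frac{e_T(t)}{nL'}\right\rfloor=\left\lfloor\frac{a+b}{n}\right\rfloor=\left\lfloor\frac{t}{nL'}\right\rfloor+\left\lfloor\frac{t}{nL}\right\rfloor+\kappa,$$
where the carry $\kappa$ is 1 if $\delta_L(t)+\delta_{L'}(t)\ge n$, and 0 otherwise. Taking parities, the multiples of $L'$ with $\kappa=1$ form the set
$$C=L'\mathbb Z\cap\bigl(e_T^{-1}(O_{nL'})\,\triangle\,O_{nL'}\,\triangle\,O_{nL}\bigr).$$
Both digits are constant on the blocks of $L'\mathbb Z$, so the required set is $C+[0,L')$. ∎

### A.10 Proof of Theorem 2

**Part 1: every computed query is in TC⁰.** Fix the expression. For each subexpression with value $G$, we compute a period pair $(P,N)$ and the table $\{(i,t):t\in G(i),\ 0\le t<P\}$. We show by induction that all numbers involved are bounded by a polynomial in $n$, and that the computation is in uniform TC⁰.

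The following period pairs are valid.

| Expression | Period pair |
|---|---|
| $\bot$, $X_j$ | $(n,n)$ |
| $\mathrm{Group}_m$ | $(mP,N)$ |
| Shift | $(P,N)$ |
| Relabel | $(P,R)$, where $R$ is the number of labels in $[0,N)$ |
| $\mathrm{Alter}^m_{l,k}$ | $\bigl(P_2(mN_2P_1+kN_1P_2),\ mN_1N_2P_2\bigr)$ |
| Union with $G_1$ empty | $(P_2,N_2)$ |
| All other cases | $(P_1P_2,N_1P_2)$ |

For altering-tick, increasing $i$ by $mN_1N_2P_2$ increases $f(i)$ by $mN_2^2P_1$. It therefore increases $f'(i)$ by $N_2(mN_2P_1+kN_1P_2)$, which gives the stated pair. For set operations and Anchored-group we use the equality of rates from Section A.3.

Reduction modulo $P$ extends a table to any polynomial range. It also shows that polynomially bounded labels correspond to polynomially bounded instants, and conversely. Every granule has diameter less than $P$, and consecutive granules start at most $P$ apart.

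Group, Shift, Alter and Relabel return full granularities whose granule 0 has polynomially bounded instants. So the labels in their tables are polynomially bounded. Every other operation gives a granule the label of an operand granule that meets it, so the same bound holds.

Each entry of the new table is now determined by the definition of the operation, using quantification and counting over polynomial ranges and arithmetic on $O(\log n)$-bit numbers. For $\mathrm{Relabel}_i^j$, one counts the labels between $i$ and the given label. This is a uniform TC⁰ computation, and the number of subexpressions is constant.

**Part 2: evaluating a formula.** Let $Q$ be in uniform TC⁰. By Section A.1 it is defined by a formula $\varphi(x_0)$ over $[0,n)$ with order and majority of pairs.

We have $x<y$ if and only if $\exists z\,(x+z<n\wedge y+z\ge n)$, and equality is definable from order. So we may assume that the atoms are $X_j(x)$, and $x+y\ge n$ for distinct variables $x,y$. Adding dummy variables and renaming, we may also assume that each quantifier at depth $j$ is existential or a majority and binds the pair $(x_j,y_j)$. Let $d\ge1$ bound the depth.

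Put $W_d=2$ and $W_{j-1}=2n^2W_j$. An instant $t$ encodes the assignment
$$x_0=\delta_{W_0}(t),\qquad x_j=\delta_{nW_j}(t),\qquad y_j=\delta_{W_j}(t)\qquad(1\le j\le d).$$
For a subformula $\psi$ in the scope of $j$ quantifiers, let $[\psi]$ be the set of $t\in W_j\mathbb Z$ whose assignment satisfies $\psi$. We show by induction that $[\psi]$ is constructible. Proposition 6 handles the atoms, and Boolean connectives are set operations within $W_j\mathbb Z$.

Consider a quantifier at depth $j$ applied to $\psi$, and write $W=W_{j-1}$. On a block $[zW,(z+1)W)$ the outer variables are constant. In each half of the block, the multiples of $W_j$ encode every pair $(x_j,y_j)$ exactly once. An existential quantifier is therefore evaluated by $\mathrm{first}(\mathrm{Bl}(W\mathbb Z\mid[\psi]))$.

For a majority quantifier, let $a_z$ be the number of satisfying pairs in block $z$. Put
$$T=[\psi]\,\triangle\,(W_j\mathbb Z\cap O_{W/2}),\qquad T'=W_j\mathbb Z\setminus T.$$
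The set $T$ marks the satisfying pairs in the first half of each block and the failing pairs in the second half. So $T$ and $T'$ each have exactly $n^2$ elements per block, whatever the input.

Let $M=(W/2)\mathbb Z\setminus W\mathbb Z$ be the set of midpoints $\mu_z=zW+W/2$. Then
$$e_T(\mu_z)=z(W+n^2)+W/2+a_z,\qquad e_{T'}(\mu_z)=z(W+n^2)+W/2+n^2-a_z.$$
Both points lie in block $z$ of $e_T(W\mathbb Z)=(W+n^2)\mathbb Z$. The set
$$F=\text{Select-down}_1^1\bigl(e_T(M)\cup e_{T'}(M),\ \mathrm{Bl}(e_T(W\mathbb Z))\bigr)$$
consists of the smaller of the two points in each block. Hence $a_z>n^2/2$ exactly when $e_T(\mu_z)\notin F$. The quantifier is evaluated by $\mathrm{first}\bigl(\mathrm{Bl}(W\mathbb Z\mid M\setminus e_T^{-1}(F))\bigr)$.

**Part 3: moving the answer into the window.** Now let $W=W_0\ge4n^2$, with midpoints $M$ as above. The set $Y=([\varphi]+[0,W))\cap M$ is constructible. For $0\le x<n$, it contains $(2x+1)W/2$ exactly when $\varphi(x)$ holds.

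Enumerate the constructible set
$$U=(W/2)\mathbb Z\ \cup\ \bigl(nW\mathbb Z+[0,2n)\bigr)$$
in increasing order as $(U_s)_{s\in\mathbb Z}$, with $U_0=0$. Since $W/2\ge2n$, for $0\le x<n$ we have
$$U_{n+x}=n+x,\qquad U_{2(n+x)}=(2x+1)W/2.$$

Take the expression of Proposition 3 that maps a periodic set $S$ to $\{s:2s\in S\}$. Replace $\bot$ in it by $\widehat U=\mathrm{Relabel}_1^1(U)$, and replace $S$ by $\text{Select-up}(\widehat U,Y)$. We have $\widehat U(s+1)=\{U_s\}$, and all operations commute with the order isomorphism $s\mapsto U_s$. So the new expression is total and covers $\{U_s:U_{2s}\in Y\}$. It covers $n+x$ exactly when $\varphi(x)$ holds. ∎

### A.11 Proof of Corollary 1

The query is in uniform TC⁰, so Theorem 2 gives an extended expression.

Suppose that an expression without relabeling computes it. By Section A.7, whether the instant $2n-1$ is covered is decided by one of finitely many first-order formulas on a word of length $n$. For fixed $n$, the letters of that word are tuples of input bits and constants. This gives circuits of constant depth and polynomial size. After fixing $n-1\in X_1$, they compute the parity of the other $n-1$ bits of $X_1$. No such circuits exist (Ajtai, 1983; Furst, Saxe, & Sipser, 1984). ∎

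### A.12 Proof of Corollary 2

**Part 1: undecidability.** An instance of the *finite tiling problem* is a finite set of Wang tiles, including a blank tile whose four sides have one color. The question is whether some valid tiling of $\mathbb Z^2$ has a finite, non-zero number of non-blank tiles. This problem is recursively enumerable and undecidable (Kari, 1994).

Fix a surjection from $\{0,1\}^p$ onto the tiles, so that an input places a tile at each instant. Write $\bar x=x\bmod n$, and call $x$ *small* if $0<\bar x<n/3$. Consider the following conditions:

- some tile is non-blank;
- if the tile at $x$ is non-blank, then $x$ is small and 6 divides $\bar x$;
- if $x$ is small, its tile accepts the tile at $2x$ on its right and the tile at $3x$ above it.

They form a sentence of the calculus. The tiles at $2x$ and $3x$ are read as in Example 1. If $y$ is the last element of $X_0$ with $y\le x$, then $\bar x=x-y$, so congruences express divisibility by 6. Moreover, $x$ is small exactly when $y<x$ and no $z\in(y,x]$ has $3z-2$, $3z-1$ or $3z$ in $X_0$.

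Given a finite tiling, translate it so that its non-blank tiles have positive coordinates. For large $n$, place the non-blank tile of $(a,b)$ at $2^a3^b$, and blanks elsewhere in $[0,n)$. This input satisfies the sentence.

Conversely, suppose that an input satisfies the sentence. Choose a non-blank position in $[0,n)$, and let $c$ be its largest divisor coprime to 6. Give $(a,b)\in\mathbb N^2$ the tile at $c2^a3^b$ if this number is less than $n/3$, and the blank otherwise. The conditions make this a valid tiling of the quadrant, with blank axes and a finite, non-zero number of non-blank tiles. It extends by blanks to the plane.

Theorem 1 effectively turns the sentence into a total expression, which is equivalent to $\bot\setminus\bot$ exactly when no such tiling exists. So equivalence is undecidable. A sound, complete and recursively enumerable proof system would enumerate the negative instances of the tiling problem, and would thus decide it.

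**Part 2: decidability.** By Theorem 1, two expressions without altering-tick differ on an input exactly when a computable FO[<,MOD] sentence holds. Let $q$ be its rank, and let $m$ be a common multiple of its moduli.

By composition, its truth depends only on $n\bmod m$ and on the rank-$q$ type of the input word with its positions marked modulo $m$. A finite automaton with a computably bounded number of states determines these data from the input word. So if the expressions differ, they differ on an input of computably bounded length. Each such input can be checked by conversion to periodic sets. ∎

## References

Ajtai, M. (1983). $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 24.

Barrington, D. A. M., Immerman, N., & Straubing, H. (1990). On uniformity within NC¹. *Journal of Computer and System Sciences*, 41.

Bergeron, A., & Hamel, S. (2001). Cascade decompositions are bit-vector algorithms. In *Proc. CIAA*.

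Bettini, C., & De Sibi, R. (2000). Symbolic representation of user-defined time granularities. *Annals of Mathematics and Artificial Intelligence*, 30.

Bettini, C., Jajodia, S., & Wang, X. S. (2000). *Time Granularities in Databases, Data Mining, and Temporal Reasoning*. Springer.

Bettini, C., Mascetti, S., & Wang, X. S. (2007). Supporting temporal reasoning by mapping calendar expressions to minimal periodic sets. *Journal of Artificial Intelligence Research*, 28, 299–348. arXiv:1110.2213.

Codd, E. F. (1972). Relational completeness of data base sublanguages. In *Data Base Systems*. Prentice-Hall.

Combi, C., Franceschet, M., & Peron, A. (2004). Representing and reasoning about temporal granularities. *Journal of Logic and Computation*, 14.

Consens, M. P., & Milo, T. (1998). Algebras for querying text regions: Expressive power and optimization. *Journal of Computer and System Sciences*, 57.

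Furst, M., Saxe, J. B., & Sipser, M. (1984). Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17.

Hunter, P., Ouaknine, J., & Worrell, J. (2013). Expressive completeness for metric temporal logic. In *Proc. LICS*.

Kamp, H. (1968). *Tense Logic and the Theory of Linear Order*. Ph.D. thesis, UCLA.

Kari, J. (1994). Reversibility and surjectivity problems of cellular automata. *Journal of Computer and System Sciences*, 48.

Krohn, K., & Rhodes, J. (1965). Algebraic theory of machines I. *Transactions of the AMS*, 116.

Ning, P., Wang, X. S., & Jajodia, S. (2002). An algebraic representation of calendars. *Annals of Mathematics and Artificial Intelligence*, 36.

Pratt, V. R., & Stockmeyer, L. J. (1976). A characterization of the power of vector machines. *Journal of Computer and System Sciences*, 12.

Puppis, G. (2006). *Automata for Branching and Layered Temporal Structures*. Ph.D. thesis, Università di Udine.

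Robinson, R. M. (1958). Restricted set-theoretical definitions in arithmetic. *Proceedings of the AMS*, 9.

Rosenstein, J. G. (1982). *Linear Orderings*. Academic Press.

Serre, O. (2004). Vectorial languages and linear temporal logic. *Theoretical Computer Science*, 310.
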